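\documentclass[11pt,oneside]{article}
\usepackage[a4paper,left=2.5cm,right=2.5cm,top=2.5cm]{geometry}
\usepackage{amssymb,amsmath,amsthm,enumitem}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{\Alph{assumption}}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\osc}{osc}
\newcommand{\R}{\mathbb{R}}
\def\dx{\,\mathrm{d}x}
\numberwithin{equation}{section}
\setlist[enumerate]{label=(\roman*)}

\title{Sharp convergence rates of the proximal gradient method\\
for control problems with $L^p$ control cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
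\maketitle

\paragraph{Abstract.}
We determine how fast the proximal gradient method with step-size $1/L$ converges in function space for the control cost $\frac\alpha2u^2+\beta|u|^p$, $p\in(0,1)$. The rate changes at $L^*=(2/p-1)\alpha$. Below this value, convergence is linear under a condition on the level sets of the adjoint state. For $L\ge L^*$, we consider the tracking problem for the Poisson equation and start at the solution for $\beta=0$. For every nonzero target and most small $\beta$, the objective values approach their limit exactly like a positive multiple of $k^{-2}$. The constant is determined by a nonlocal equation involving zeros of Bessel functions. For regular data and mesh size $h$, identifying the support takes at least of the order of $h^{-1/2}$ iterations.

\section{Introduction}

Let $\Omega\subset\R^n$ be open and bounded, and let $\alpha,\beta>0$ and $p\in(0,1)$. We study the nonconvex control problem
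\begin{equation}\label{P}\tag{P}
\min_{u\in L^2(\Omega)}J(u):=f(u)+\int_\Omega g(u(x))\dx,\qquad g(u):=\frac\alpha2u^2+\beta|u|^p ,
\end{equation}
see \cite{IK}. The functional $f$ is convex and quadratic, the model case being the tracking functional of the Poisson equation. Given $L>0$, the proximal gradient method computes
\begin{equation}\label{PG}
u_{k+1}\in\argmin_{u\in L^2(\Omega)}\Big((\nabla f(u_k),u)+\frac L2\|u-u_k\|_2^2+\int_\Omega g(u)\dx\Big).
\end{equation}

Natemeyer and Wachsmuth \cite{NW} analyzed this iteration, building on the case $p=0$ treated in \cite{W}. They obtained strongly convergent subsequences under the condition
\[
L\le L^*:=\Big(\frac2p-1\Big)\alpha .
\]
In their experiment with $L>L^*$, the method needed several hundred PDE solves instead of about fifteen, and the number grew under mesh refinement. The number $L^*$ enters their analysis only through a compactness argument. We ask whether it also governs the \emph{rate} of convergence.

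It does. Consider the Poisson problem with $L\ge L^*$ and an arbitrary nonzero target, and start at the solution for $\beta=0$. In Theorem~\ref{thm:main} we show, for all $\beta$ in a set of density one at zero, that the whole sequence converges to a fixed point $u^*$ of \eqref{PG} and that
\begin{equation}\label{eq:intro}
k^2\|u_k-u^*\|_2^2\to m,\qquad k^2\big(J(u_k)-J(u^*)\big)\to\frac{L^*}2\,m\qquad\text{with }0<m<\infty .
\end{equation}
For regular data this holds for all small $\beta$, whereas for $L<L^*$ the same data give linear convergence from every bounded starting point.

The slowdown comes from the positive inflection point $u_I$ of $g$, which the iterates can reach precisely if $L\ge L^*$. At a point where the limiting adjoint state lies below $g'(u_I)$ by a small amount $s$, they need about $s^{-1/2}$ steps to pass $u_I$ before they drop to zero. After $k$ steps, a layer of measure about $k^{-2}$ is therefore still waiting. This layer perturbs the adjoint state by about $k^{-2}$, which is the size of $s$ in the layer, so the coupling contributes at leading order. We resolve it in Theorems~\ref{thm:order} and~\ref{thm:exact}. In this setting we also prove that the measure of $\{0<|u_k|<u_I\}$ tends to zero, as was observed numerically in \cite{NW}, and we find its rate.

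Our upper bounds require the coupling at the boundary of the support to be weak, which is where small $\beta$ is used. Slow convergence itself is not confined to this case. Theorem~\ref{thm:lower} is a lower bound without any smallness condition that also applies to $u_0=0$, and Corollary~\ref{cor:local} gives slow runs near solutions of \eqref{P} for arbitrary $\beta$.

In finite dimensions, the support of the iterates is constant after finitely many steps. Convergence then follows from the Kurdyka--\L ojasiewicz inequality, and it is linear under a second-order condition, see \cite{ABS,ZLX,BLY}, and \cite{BLR} for sequence spaces. Finite identification is exactly what fails here. In Hilbert spaces, linear rates are proven in \cite{AB} for a convex nonsmooth term. Further methods for $L^p$ costs are studied in \cite{KW,AL}. We know of no earlier rate for the iterates of \eqref{PG} in $L^2(\Omega)$. Sublinear rates and mesh dependence with other causes are known for convex problems \cite{Ch,PH}.

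Several of our tools are borrowed. The passage time $s^{-1/2}$ near a saddle-node bifurcation is classical \cite{PM}. Slow passage through a fold in a nonlocal equation is analyzed in \cite{AFSS}, and pointwise comparison for nonlocal bistable gradient flows is used in \cite{PP}. Bounds on the measure of level strips of the adjoint state are a familiar structural assumption, see, e.g., \cite{WW}.

\paragraph{Notation.}
We write $\|\cdot\|_q$ for the norm of $L^q(\Omega)$, $(\cdot,\cdot)$ for the inner product of $L^2(\Omega)$, and $|A|$ and $\chi_A$ for the measure and the characteristic function of a set $A$.

\section{Preliminary considerations}\label{sec2}

The following assumption is in force in all sections.

\begin{assumption}\label{assA}
The functional $f$ satisfies $z(u):=-\nabla f(u)=z_d-Ku$. Here $z_d\in C(\bar\Omega)$, and $K$ is a self-adjoint, positive semidefinite integral operator on $L^2(\Omega)$ with kernel in $C(\bar\Omega\times\bar\Omega)$. Moreover, $L>L_f:=\|K\|$ and $u_0\in L^\infty(\Omega)$.
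\end{assumption}

We abbreviate $z_k:=z(u_k)$ and $z^*:=z(u^*)$. We have
\begin{equation}\label{eq:K}
\|Kv\|_\infty\le C\|v\|_1,\qquad \|v-L^{-1}Kv\|_2\le\|v\|_2 .
\end{equation}
The operator $K$ also acts on finite measures on $\bar\Omega$. It maps bounded sets to equicontinuous sets, and weak-$*$ convergent sequences to uniformly convergent ones. The iterates satisfy the usual descent inequality, see \cite[Section 4]{NW},
\begin{equation}\label{eq:descent}
J(u_{k+1})+\tfrac12(L-L_f)\|u_{k+1}-u_k\|_2^2\le J(u_k).
\end{equation}

\subsection{Normalization}

The inflection point of $g$ is $u_I=(\beta p(1-p)/\alpha)^{1/(2-p)}$. Divide $u$ by $u_I$, $z$ and $z_d$ by $\alpha u_I$, $J$ by $\alpha u_I^2$, and $K$ and $L$ by $\alpha$. This gives a problem of the same form with $\alpha=u_I=1$, which we assume until the end of Section~\ref{sec4}. Then $L^*=2/p-1$, and for $u>0$
\[
g'(u)=u+\frac{u^{p-1}}{1-p},\qquad g''(u)=1-u^{p-2}.
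\]
The function $g'''$ is positive and decreasing on $(0,\infty)$. We put $\kappa:=g'''(1)/2=1-p/2$ and note that $g'(1)>2$ and $g(1)-g'(1)=L^*/2$.

After normalization, $\beta$ appears only in $z_d$. Unless stated otherwise, the positive constants $c$, $C$, $\epsilon_0$ depend only on $p$, $L$, $K$, $\Omega$, and the parameter $\eta$ of Section~\ref{sec3}. In particular, they do not depend on $\beta$.

\subsection{The scalar iteration}

For almost all $x$, the numbers $v_k=u_k(x)$ and $q_k=z_k(x)$ satisfy
\begin{equation}\label{eq:scalar}
v_{k+1}\in\argmin_{v\in\R}\Big(-q_kv+\frac L2(v-v_k)^2+g(v)\Big).
\end{equation}
The solution of this problem is known, see \cite{BLR} or \cite[Lemma 2]{ZLX}. Set
\[
\sigma:=\Big(\frac2{p(1+L)}\Big)^{\frac1{2-p}},\qquad \tau:=L\sigma+g'(\sigma),\qquad \hat z:=\min_{v\ge\sigma}g'(v)\in(2,\tau).
\]
The function $v\mapsto Lv+g'(v)$ has a positive derivative on $[\sigma,\infty)$. If $|Lv_k+q_k|<\tau$, then $v_{k+1}=0$. If $|Lv_k+q_k|>\tau$, then $v_{k+1}$ is the unique solution of
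\begin{equation}\label{eq:step}
L(v_{k+1}-v_k)+g'(v_{k+1})=q_k
\end{equation}
with $|v_{k+1}|\ge\sigma$. In case of equality both values are minimizers, and we allow either choice. Observe that $\sigma\le1$ if and only if $L\ge L^*$, and that $\hat z=g'(\max(\sigma,1))$.

\begin{lemma}\label{lem:basic}
The iteration \eqref{eq:scalar} has the following properties, as well as their mirror images under a change of sign.
\begin{enumerate}
\item If $v_k\ge\ell$, $\ell'>\sigma$, and $L(\ell'-\ell)+g'(\ell')\le q_k$, then $v_{k+1}\ge\ell'$.
\item If $v_k\le0$ and $q_k<\tau$, then $v_{k+1}\le0$.
\item If $v_{k+1}>0$, then $v_{k+1}\le v_k+(q_k-\hat z)/L$.
\item $(L+1)|v_{k+1}|\le L|v_k|+|q_k|$.
\end{enumerate}
\end{lemma}
\begin{proof}
In (i) we have $Lv_k+q_k\ge L\ell'+g'(\ell')>\tau$, and in (ii) we have $Lv_k+q_k<\tau$. The other claims follow from \eqref{eq:step}, since $g'(v)\ge\max(\hat z,v)$ for $v\ge\sigma$.
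\end{proof}

\section{Proximal iterations near the inflection point}\label{sec3}

In this section $L\ge L^*$, so that $\sigma\le1$ and $\hat z=g'(1)$. We study \eqref{eq:scalar} for given numbers $q_k$ close to $\hat z$.

For $|\zeta|<1/4$ let $\nu=\sqrt{1/4+\zeta}$ and $\psi_\zeta(t):=\sqrt t\,\mathcal J_\nu(t)$, where $\mathcal J_\nu$ is the Bessel function of the first kind. Then
\[
\psi_\zeta''+(1-\zeta t^{-2})\psi_\zeta=0 .
\]
Let $t_0(\zeta)$ and $t_1(\zeta)$ be the first positive zeros of $\psi_\zeta$ and $\psi_\zeta'$. Since $\psi_0$ is a multiple of the sine, $t_0(0)=\pi$ and $t_1(0)=\pi/2$. The functions $t^{-1/2-\nu}\psi_\zeta$ and $t^{1/2-\nu}\psi'_\zeta$ are smooth in $(\zeta,t)$ up to $t=0$, where they are positive. By the implicit function theorem there is $\zeta_0\in(0,1/24]$ such that $t_0$ and $t_1$ are Lipschitz continuous on $[-\zeta_0,\zeta_0]$, and $\psi_\zeta'<0$ on $(t_1(\zeta),t_0(\zeta)]$ for these $\zeta$.

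Fix $\eta$ with $0<\eta\le\min(1/3,(\tau-\hat z)/2)$. We decrease $\zeta_0$ until
\[
\gamma:=12L\zeta_0/\kappa\le\eta,\qquad \theta:=L^2\zeta_0/\kappa\le\eta/2 .
\]
We consider sequences that satisfy \eqref{eq:scalar} with
\begin{equation}\label{eq:data}
1+\eta\le v_0\le\frac1\eta,\qquad q_k=\hat z+\delta+\xi_k,\qquad|\delta|\le\eta,\qquad|\xi_k|\le\frac\theta{(k+1)^2}.
\end{equation}
Then $0<q_k<\tau$. By Lemma~\ref{lem:basic}, we have $0\le v_k\le C$, and the sequence stays at zero once it gets there. Let
\[
T_1:=\min\{k:v_k<1\},\qquad T_0:=\min\{k:v_k=0\}.
\]
For $L=L^*$ these two indices coincide.

\begin{lemma}\label{lem:scalar}
Assume \eqref{eq:data}. Then the following statements hold.
\begin{enumerate}
\item If $\delta k^2\ge-2\theta$, then $v_k\ge1+\gamma/(k+1)$.
\item If $\delta\le0$, then $v_k\le1+C/(k+1)$.
\item If $\delta>0$ and $v^*>1$ solves $g'(v^*)=\hat z+\delta$, then $g''(v^*)\ge c\sqrt\delta$ and
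\[
|v_k-v^*|\le C\min\big((k+1)^{-1},\ \delta^{-1/2}(k+1)^{-2}\big).
\]
\item If $\delta<0$, then $T_0\le C|\delta|^{-1/2}$. For $T_1\le k<T_0$ we have $v_{k+1}<v_k$ and $T_0-k\le C/(1-v_k)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) We have $g'(1+w)\le\hat z+\kappa w^2$ for $w\ge0$, as well as $\kappa\gamma\le L/2$ and $L\gamma=12\theta$. Hence $\ell_j:=1+\gamma/(j+1)$ satisfies for $j<k$
\[
L(\ell_{j+1}-\ell_j)+g'(\ell_{j+1})-\hat z\le-\frac{L\gamma}{2(j+1)(j+2)}\le-\frac{3\theta}{(j+1)^2}\le\delta+\xi_j .
\]
Lemma~\ref{lem:basic}(i) gives $v_k\ge\ell_k$.

(ii), (iii) For $\delta\le0$ put $v^*:=1$ and $d_k:=(v_k-1)^+$. For $\delta>0$ put $d_k:=|v_k-v^*|$, and note that $v_k>1$ by (i). We have $v^*-1\ge\sqrt{\delta^+/\kappa}$ and $g''(v)\ge c(v-1)$ on $[1,C]$. If $d_{k+1}>0$, the difference quotient of $g'$ between $v_{k+1}$ and $v^*$ is therefore at least $c(d_{k+1}+\sqrt{\delta^+})$. Thus \eqref{eq:step} yields
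\begin{equation}\label{eq:rec}
\big(1+cd_{k+1}+c\sqrt{\delta^+}\big)d_{k+1}\le d_k+C(k+1)^{-2}.
\end{equation}
If $d_k\le R/(k+1)$ and $d_{k+1}>R/(k+2)$, then \eqref{eq:rec} forces $cR^2<2R+4C$. So $d_k\le R/(k+1)$ follows by induction for a large constant $R$. For $\delta>0$ we iterate \eqref{eq:rec} from $\lfloor k/2\rfloor$ to $k$ and get
\[
d_k\le C(1+c\sqrt\delta)^{-\lceil k/2\rceil}(k+1)^{-1}+C\delta^{-1/2}(k+1)^{-2}.
\]
Bernoulli's inequality completes the proof of (iii).

(iv) Put $w_j:=v_j-1$. We have $g'(v)\ge\hat z+c(v-1)^2$ on $[\sigma,C]$. If $|\delta|(j+1)^2\ge2\theta$ and $v_{j+1}\ne0$, then \eqref{eq:step} gives $w_j-w_{j+1}\ge cr$ with $r:=|\delta|+w_{j+1}^2$. Since $r$ is bounded, $|\delta|+w^2\le Cr$ on $[w_{j+1},w_{j+1}+cr]$. So the integral of $(|\delta|+w^2)^{-1}$ over $[w_{j+1},w_j]$ is bounded below by a positive constant. Summation gives
\[
T_0-k\le1+C\int_{-\infty}^{w_k}\frac{\mathrm dw}{|\delta|+w^2}\qquad\text{if }|\delta|(k+1)^2\ge2\theta .
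\]
The integral is at most $\pi|\delta|^{-1/2}$, and at most $1/|w_k|$ if $w_k<0$. By (i), the condition on $k$ holds for all $k\ge T_1$.
\end{proof}

A perturbation $\xi_k$ of order $k^{-2}$ changes the passage times by a constant factor, which we now compute.

\begin{lemma}\label{lem:bessel}
Let $k_0\in\mathbb N$ and $-\zeta_0\le\underline\zeta\le\overline\zeta\le\zeta_0$. Assume \eqref{eq:data} with $\delta<0$, and
\[
\underline\zeta\le\zeta_k:=\kappa L^{-2}k^2\xi_k\le\overline\zeta\qquad\text{for }k\ge k_0 .
\]
Put $\omega:=\sqrt{\kappa|\delta|}/L$. Then, as $\delta\nearrow0$ and uniformly over all such sequences,
\[
t_i(\underline\zeta)-o(1)\le\omega T_i\le t_i(\overline\zeta)+o(1)
\]
holds for $i=1$. If $L>L^*$, it also holds for $i=0$.
\end{lemma}
\begin{proof}
Take any sequence of admissible data with $\delta\to0$. It suffices to prove the bounds along a subsequence. With $W_k:=\kappa(v_k-1)/(L\omega)$, equation \eqref{eq:step} becomes
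\begin{equation}\label{eq:euler}
\frac{W_{k+1}-W_k}\omega=-W_{k+1}^2-1+\frac{\zeta_k}{(k\omega)^2}+O(\omega|W_{k+1}|^3).
\end{equation}
Suppose that $(k\omega,W_k)$ lies in a fixed compact subset of $(0,\infty)\times\R$. Since $v\mapsto Lv+g'(v)$ is invertible near $1$, equation \eqref{eq:step} has a solution $v_{k+1}=1+O(\omega)$, and then $W_{k+1}-W_k=O(\omega)$. For $L>L^*$ this solution is the next iterate, because $\sigma<1$. For $L=L^*$ we redefine the sequence from index $T_1$ on by means of this solution. In both cases $W_k\ge0$ for $k<T_1$ and $W_{T_1}\le0$.

Lemma~\ref{lem:scalar}(i),(ii) gives $12\zeta_0\le(k+1)\omega W_k\le C$ for $(k\omega)^2\le2\zeta_0$. Pass to a subsequence along which $W_{\lfloor t/\omega\rfloor}$ converges at $t=\sqrt{\zeta_0}$, and along which $\zeta_{\lfloor t/\omega\rfloor}$ converges weakly-$*$ in $L^\infty(0,\infty)$ to a function $\zeta(t)\in[\underline\zeta,\overline\zeta]$. We sum \eqref{eq:euler} and use the Arzel\`a--Ascoli theorem and uniqueness for the limit equation. This shows that $W_{\lfloor t/\omega\rfloor}$ converges to a solution of
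\[
W'=-W^2-1+\zeta(t)t^{-2},\qquad 12\zeta_0\le tW(t)\le C\ \text{ for small }t,
\]
locally uniformly on its maximal interval of existence $(0,t_\infty)$.

Let $\phi>0$ satisfy $\phi'=W\phi$, and let $\psi=\psi_{\underline\zeta}$. Then
\[
\big(\phi\,(W\psi-\psi')\big)'=\phi\psi\,(\zeta(t)-\underline\zeta)\,t^{-2},
\]
which is nonnegative as long as $\psi>0$. As $t\to0$, we have $\phi|W\psi-\psi'|=O(t^{12\zeta_0+\nu-1/2})$. This tends to zero because $\nu\ge1/2-2\zeta_0$. Together with the same argument for $\overline\zeta$ we get
\[
\psi'_{\underline\zeta}/\psi_{\underline\zeta}\le W\le\psi'_{\overline\zeta}/\psi_{\overline\zeta},
\]
where each inequality holds on $(0,t_\infty)$ up to the first zero of its denominator.

The function $W$ cannot blow up to $+\infty$. Hence $t_0(\underline\zeta)\le t_\infty\le t_0(\overline\zeta)$, and $W(t)\to-\infty$ as $t\to t_\infty$. Moreover, $W$ is positive on $(0,t_1(\underline\zeta))$, and it takes negative values before $t_1(\overline\zeta)+r$ for every $r>0$. This proves the claim for $T_1$. If $L>L^*$, locally uniform convergence gives $\liminf\omega T_0\ge t_\infty$. Lemma~\ref{lem:scalar}(iv) gives $\limsup\omega T_0\le t+C/|W(t)|$ whenever $W(t)<0$. Letting $t\to t_\infty$ shows $\omega T_0\to t_\infty$.
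\end{proof}

\section{Convergence rates of the proximal gradient algorithm}\label{sec4}

\subsection{Linear convergence for $L<L^*$}

\begin{theorem}\label{thm:linear}
Let $L<L^*$. Then $(u_k)$ converges in $L^2(\Omega)$ to a fixed point $u^*$. There is $\epsilon_0>0$ such that $\|u_k-u^*\|_2$ and $J(u_k)-J(u^*)$ tend to zero R-linearly, provided that
\begin{equation}\label{eq:struct}
\big|\{\dist(|z^*|,\{\hat z,\tau\})\le s\}\big|\le\epsilon_0s\quad\text{for all sufficiently small }s>0 .
\end{equation}
\end{theorem}
\begin{proof}
\emph{Convergence.} Since $J$ is coercive, \eqref{eq:descent} shows that $(u_k)$ is bounded in $L^2(\Omega)$ and that $\sum\|u_{k+1}-u_k\|_2^2<\infty$. Thus $(z_k)$ is relatively compact in $C(\bar\Omega)$, and $(u_k)$ is bounded in $L^\infty(\Omega)$ by Lemma~\ref{lem:basic}(iv). As in \cite{NW}, $u_{k+1}-u_k\to0$ almost everywhere, so $\sign u_k(x)$ is eventually constant for almost all $x$.

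We have $g''\ge g''(\sigma)>0$ on $[\sigma,\infty)$. By \eqref{eq:step}, the iterates therefore converge almost everywhere and in $L^2(\Omega)$ along every subsequence for which $z_k$ converges. The limits are fixed points, and they all have the same sign. Two of them, $u$ and $u'$, satisfy $g''(\sigma)\|u-u'\|_2^2\le(z(u)-z(u'),u-u')\le0$. So the whole sequence converges, and $E_k:=\sup_{l\ge k}\|z_l-z^*\|_\infty\to0$.

\emph{The support.} Let $\sigma':=(1+\sigma)/2$ and $\rho:=L/(L+g''(\sigma'))<1$. Choose $s_0\in(0,1)$ such that $g'(\sigma')<\hat z-s_0$, $\hat z+s_0<\tau$, and \eqref{eq:struct} holds for $s\le s_0$. Let $A$ be the set in \eqref{eq:struct} for $s=s_0$. By Lemma~\ref{lem:basic}(ii),(iii) and the uniform bound on $u_k$, there is $k_1\ge1$ such that for $k\ge k_1$
\[
E_k\le s_0/2,\qquad u_kz^*\ge0,\qquad u_k=0\ \text{ on }\{|z^*|<\hat z-s_0\}.
\]
Define $Y_{k+1}:=\rho Y_k+E_k/L$, starting from a sufficiently large $Y_{k_1}$. Then $Y_k\to0$. Let $k>k_1$ and $x\in N_k:=\{\sign u_k\ne\sign u^*\}$, say with $z^*(x)>0$.

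If $u_k(x)=0<u^*(x)$, then $z_{k-1}(x)\le\tau\le z_l(x)$ for some $l\ge k$. Hence $|z^*(x)-\tau|\le E_{k-1}$.

If $u_k(x)>0=u^*(x)$, then $z_l(x)\le\tau-L\sigma=\hat z$ for some $l\ge k$. Hence $z^*(x)\le\hat z+E_k$. It follows that $z_l(x)<\tau$ for all $l\ge k_1$, so $u_l(x)>0$ for $k_1\le l\le k$. Let $v\ge\sigma'$ solve $g'(v)=z^*(x)$. Induction in \eqref{eq:step} gives $|u_k(x)-v|\le Y_k$. Thus $v\ge\sigma-Y_k$, and $z^*(x)\ge\hat z-Y_k$ because $g''\le1$.

We conclude that $N_k\subset A$ and $|N_k|\le\epsilon_0(E_{k-1}+Y_k)$ for large $k$.

\emph{The rate.} Outside $N_{k+1}$, equation \eqref{eq:step} gives
\begin{equation}\label{eq:contr}
|u_{k+1}-u^*|\le\rho\,\big|u_k-u^*+L^{-1}(z_k-z^*)\big| .
\end{equation}
On $A$ we have $|u_k|,|u^*|\le\tau+2$ for large $k$ by Lemma~\ref{lem:basic}(iv). Put
\[
a_k:=\sup_{l\ge k}\|u_l-u^*\|_{L^1(A)},\qquad b_k:=\sup_{l\ge k}\|u_l-u^*\|_{L^2(\Omega\setminus A)} .
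\]
By \eqref{eq:K} we have $E_k\le C(a_k+b_k)$, and for large $k$
\[
a_{k+1}\le\rho a_k+C\epsilon_0(a_k+b_k+Y_k),\qquad b_{k+1}\le\rho b_k+Ca_k,\qquad Y_{k+1}\le\rho Y_k+C(a_k+b_k).
\]
For $\epsilon_0=0$, the nonnegative matrix of this system is triangular with diagonal entries $\rho$. So its spectral radius is less than one for small $\epsilon_0$, and $\|u_k-u^*\|_1\to0$ R-linearly. The claims follow, since the iterates are uniformly bounded and $g$ is Lipschitz continuous on bounded subsets of $\{0\}\cup\{|v|\ge\sigma\}$.
\end{proof}

\subsection{A lower bound for $L>L^*$}

For the rest of this section $L\ge L^*$. Given $u^*$, we write
\[
\delta(x):=|z^*(x)|-\hat z,\qquad e(x):=\sign z^*(x),\qquad\Gamma:=\{x\in\bar\Omega:\delta(x)=0\}.
\]
The next result shows that convergence is slow if the support of the limit extends to $\Gamma$. It needs no smallness assumption.

\begin{theorem}\label{thm:lower}
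Let $L>L^*$, $u_k\to u^*$ in $L^1(\Omega)$, and $x_0\in\Omega$ with $z^*(x_0)=\hat z$. Suppose that on a neighborhood $U$ of $x_0$ the functions $z_k$ are uniformly Lipschitz, $z^*$ is $C^1$ with $\nabla z^*(x_0)\ne0$, and $u^*>0$ almost everywhere on $U\cap\{\delta>0\}$. Suppose that each $u_k$ is Lipschitz on some neighborhood of $x_0$, which may depend on $k$. Then
\[
\limsup_{k\to\infty}k^2\|u_k-u^*\|_1>0 .
\]
\end{theorem}

The hypothesis on $u_k$ holds by induction if $u_0$ is Lipschitz, for instance $u_0=0$, and no tie $|Lu_k(x_0)+z_k(x_0)|=\tau$ occurs.

\begin{proof}
In this proof, constants may depend on the sequence. Assume the contrary. Then $E_k:=\sup_{l\ge k}\|z_l-z^*\|_\infty=o(k^{-2})$. Let $R:=g'''(\sigma)$ and $b:=L/(4R)$. We have $g''(v)\ge-R(1-v)^+$ for $v\ge\sigma$, and $g'(v)\ge\hat z+\kappa(1-v)^2$ for $0<v\le1$. Choose $k_1\ge1$ and shrink $U$ such that $u_{k_1}$ is Lipschitz on $U$ and, for $k\ge k_1$,
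\[
0<z_k<\tau\ \text{ on }U,\qquad E_k\le\frac{\kappa b^2}{4k^2},\qquad\frac{2b}k<1-\sigma .
\]
By Lemma~\ref{lem:basic}(ii), almost every $x'\in U$ with $\delta(x')>0$ satisfies $u_k(x')>0$ for all $k\ge k_1$. For these points we claim that
\begin{equation}\label{eq:survive}
u_k(x')\ge1-b/k\qquad\text{if }k\ge k_1\text{ and }\delta(x')k^2\le\kappa b^2/4 .
\end{equation}
Indeed, $z_l(x')\le g'(v)-\kappa b^2/(2k^2)$ for all $l\ge k$ and $0<v\le1-b/k$. If \eqref{eq:survive} failed, then \eqref{eq:step} and the monotonicity of $v\mapsto Lv+g'(v)$ would make $u_l(x')$ decrease by a fixed amount in every later step, which is impossible.

Now let $x$ be close to $x_0$ with $s:=-\delta(x)>0$. Since $\nabla z^*(x_0)\neq0$, there is a point $x'$ as above with $\delta(x')\le s$ and $|x-x'|\le Cs$. So there is a constant $C_1$ with $u_{k_1}(x')-u_{k_1}(x)\le C_1s$ and $z_k(x')-z_k(x)\le LC_1s/2$ for all $k$. Put $\ell_k:=u_k(x')-C_1sk$ and $c_1:=\min(b/C_1,\kappa b^2/4)$. If $k\ge k_1$ and $s(k+1)^2\le c_1$, then $\ell_{k+1}\ge1-2b/(k+1)>\sigma$ by \eqref{eq:survive}, and
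\[
L(\ell_{k+1}-\ell_k)+g'(\ell_{k+1})\le z_k(x')-LC_1s+2RbC_1s\le z_k(x).
\]
By Lemma~\ref{lem:basic}(i), $u_k(x)\ge\ell_k>\sigma$ whenever $k\ge k_1$ and $sk^2\le c_1$. On the other hand, $u^*(x)=0$ by Lemma~\ref{lem:basic}(ii),(iii). The points near $x_0$ with $-c_1k^{-2}\le\delta<0$ form a set of measure at least $ck^{-2}$. Hence $\|u_k-u^*\|_1\ge c\sigma k^{-2}$, a contradiction.
\end{proof}

\subsection{Convergence of order $k^{-2}$}

We now identify the limit in advance. Define the convex function
\[
\hat g(v):=\begin{cases}g(v)&\text{if }|v|\ge1,\\ g(1)+\hat z(|v|-1)&\text{if }|v|\le1.\end{cases}
\]
Let $D\subset\Omega$ be measurable, and let $u^*$ minimize the convex, coercive functional $f(u)+\int_\Omega\hat g(u)\dx$ among the functions that vanish outside $D$. Then $z^*\in\partial\hat g(u^*)$ on $D$. Thus $u^*=0$ on $D\cap\{\delta<0\}$, while $eu^*>1$ and $g'(u^*)=z^*$ on $D\cap\{\delta>0\}$.

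\begin{assumption}\label{assB}
With $\eta$ as in Section~\ref{sec3} and some $\epsilon>0$, the following conditions hold.
\begin{enumerate}[label=(B\arabic*)]
\item\label{B1} On $\Omega\setminus D$ we have $u_0=0$ and $|z^*|\le\tau-\eta$.
\item\label{B2} On $D$ we have $eu_0\ge1+\eta$ where $\delta\ge-\eta$, and $|u_0|\le1/\eta$ where $\delta\le\eta$. Moreover, $\|u_0-u^*\|_2\le\epsilon$.
\item\label{B3} $|D\cap\{|\delta|\le s\}|\le\epsilon s$ for $0<s\le\eta$.
\end{enumerate}
\end{assumption}

Under this assumption $D\cap\Gamma$ is a null set, and $u^*$ is a fixed point of \eqref{PG}. We will verify the assumption in Section~\ref{sec5}.

\begin{theorem}\label{thm:order}
Let $L\ge L^*$. There is $\epsilon_0>0$ such that Assumption~\ref{assB} with $\epsilon\le\epsilon_0$ implies, for all $k\ge1$,
\begin{equation}\label{eq:order}
\|u_k-u^*\|_1\le\frac{C\epsilon}{(k+1)^2},\qquad |u_k|>1\text{ and }u^*=0\ \text{ on }D\cap\{-2\theta k^{-2}\le\delta<0\}.
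\end{equation}
If the steps $k<N$ are carried out with $z_k+r_k$ in place of $z_k$, where $\|r_k\|_\infty\le\epsilon(k+1)^{-2}$, then \eqref{eq:order} still holds for $k\le N$.
\end{theorem}
\begin{proof}
We use induction on $N\ge0$ with the hypothesis
\begin{equation}\label{eq:ind}
\|z_k+r_k-z^*\|_\infty\le\theta(k+1)^{-2}\quad\text{for }k<N .
\end{equation}
We will deduce \eqref{eq:order} for $k\le N$, including the first bound for $k=0$, with $C$ independent of $N$. By \eqref{eq:K}, this gives \eqref{eq:ind} for $k=N$ if $\epsilon_0$ is small. Up to a null set, $\Omega$ is the union of
\[
A^\pm:=D\cap\{0<\pm\delta\le\eta\},\qquad B:=D\cap\{\delta>\eta\},\qquad Z:=(\Omega\setminus D)\cup\{\delta<-\eta\}.
\]

Recall that $\theta\le\eta/2$. Outside $D$ the iterates stay zero. On $D\cap Z$, Lemma~\ref{lem:basic}(ii),(iii) shows that $|u_k|$ decreases by at least $\eta/(2L)$ per step until it vanishes. Hence $\|u_k-u^*\|_{L^1(Z)}$ is at most $C\epsilon$, and it is zero for $k>2L/\eta^2$.

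On $A^\pm$ we apply Lemma~\ref{lem:scalar} to $v_k=e(x)u_k(x)$, setting $\xi_k=0$ for $k\ge N$. Part (i) gives the second claim in \eqref{eq:order}. From \ref{B3} we get
\begin{equation}\label{eq:sqrt}
\int_{A^+}\delta^{-1/2}\dx\le2\epsilon\sqrt\eta ,
\end{equation}
so part (iii) bounds the error in $L^1(A^+)$ by $C\epsilon(k+1)^{-2}$. On $A^-$, the iterate $u_k$ is bounded by $C$ and vanishes unless $|\delta|\le C(k+1)^{-2}$, by part (iv). So \ref{B3} gives the same bound in $L^1(A^-)$.

Finally, fix $\ell\in(1,1+\eta]$ with $g'(\ell)\le\hat z+\eta/2$. On $B$ we have $eu^*\ge\ell$, and $eu_k\ge\ell$ by Lemma~\ref{lem:basic}(i). Therefore \eqref{eq:contr} holds on $B$ with $\rho=L/(L+g''(\ell))$ and with $z_k+r_k$ in place of $z_k$. By \eqref{eq:K} and the previous estimates, $b_k:=\|u_k-u^*\|_{L^2(B)}$ satisfies
\[
b_0\le\epsilon,\qquad b_{k+1}\le\rho b_k+C\epsilon(k+1)^{-2}.
\]
Hence $b_k\le C\epsilon(k+1)^{-2}$ for $k\le N$.
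\end{proof}

\subsection{Exact asymptotics}

Put $\Lambda:=t_0^2$ if $L>L^*$, and $\Lambda:=t_1^2$ if $L=L^*$. We add one condition to Assumption~\ref{assB}.
\begin{enumerate}[label=(B\arabic*),start=4]
\item\label{B4} As $s\searrow0$, the measures $s^{-1}\chi_{D\cap\{-s\le\delta<0\}}\dx$ converge weakly-$*$ on $\bar\Omega$ to a measure $\mu$.
\end{enumerate}
The measure $\mu$ is supported in $\Gamma$ and has mass at most $\epsilon$. If $D=\Omega$, $\Gamma\subset\Omega$, and $z^*$ is $C^1$ with nonzero gradient near $\Gamma$, then \ref{B4} holds with $\mu=|\nabla z^*|^{-1}\mathcal H^{n-1}|_\Gamma$ by the coarea formula.

\begin{theorem}\label{thm:exact}
Let $L\ge L^*$. There is $\epsilon_0>0$ such that \ref{B1}--\ref{B4} with $\epsilon\le\epsilon_0$ imply the following. The functions $\kappa L^{-2}k^2(z_k-z^*)$ converge uniformly to a function $\zeta$ with $\|\zeta\|_\infty\le C\epsilon$. It is the only solution with $\|\zeta\|_\infty\le\zeta_0$ of
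\begin{equation}\label{eq:zeta}
\zeta+K\Big(\chi_{\{u^*\ne0\}}\frac\zeta{g''(u^*)}\Big)+K\big(e\Lambda(e\zeta)\mu\big)=0 .
\end{equation}
With $m:=\kappa^{-1}L^2\int\Lambda(e\zeta)\,\mathrm d\mu$, we have
\[
k^2\|u_k-u^*\|_2^2\to m,\qquad k^2\big(J(u_k)-J(u^*)\big)\to\frac{L^*}2m,
\]
\[
k^2\,|\{0<|u_k|<1\}|\to\frac{L^2}\kappa\int\big(\Lambda(e\zeta)-t_1(e\zeta)^2\big)\,\mathrm d\mu .
\]
\end{theorem}
\begin{proof}
We keep the notation of the previous proof. Put $d_k:=\kappa L^{-2}k^2(u_k-u^*)$ and $\zeta_k:=-Kd_k$. By Theorem~\ref{thm:order}, $\|d_k\|_1\le C\epsilon$. So $(\zeta_k)$ is equicontinuous, and $\|\zeta_k\|_\infty\le C\epsilon\le\zeta_0/2$ for small $\epsilon_0$. For a bounded sequence in a normed space, let $\osc(X_k):=\limsup_{k,l\to\infty}\|X_k-X_l\|$. We first show that $\Delta:=\osc(\zeta_k)$, taken in $C(\bar\Omega)$, is zero.

\emph{Step 1: the set $A^-$.} The functions $\underline\zeta:=\liminf e\zeta_k$ and $\overline\zeta:=\limsup e\zeta_k$ are continuous near $\Gamma$, and $\overline\zeta-\underline\zeta\le\Delta$. Let $\omega(x):=\sqrt{\kappa|\delta(x)|}/L$. Fix $x_0\in\Gamma$ and a small $r>0$. By equicontinuity and Lemma~\ref{lem:bessel}, there is a neighborhood $U$ of $x_0$ such that
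\[
\Lambda(\underline\zeta(x_0))-r/2\le(\omega T_0)^2\le\Lambda(\overline\zeta(x_0))+r\qquad\text{on }U\cap A^- .
\]
Using Lemma~\ref{lem:scalar}(ii),(iv), we obtain on $U\cap A^-$ that $0\le eu_k\le1+C/k$ and
\begin{equation}\label{eq:sandwich}
\begin{aligned}
u_k&=0&&\text{where }(k\omega)^2>\Lambda(\overline\zeta(x_0))+r,\\
|eu_k-1|&\le C_r/k&&\text{where }(k\omega)^2\le\Lambda(\underline\zeta(x_0))-r .
\end{aligned}
\end{equation}
For the second line, note that $T_0-k\ge c_rk$ there. By \ref{B4}, the measures $\kappa L^{-2}k^2\chi_{A^-\cap\{(k\omega)^2\le\lambda\}}\dx$ converge to $\lambda\mu$ for each $\lambda>0$. Every weak-$*$ limit point $\mu'$ of $e\chi_{A^-}d_k\dx$ is supported in $\Gamma$. Since $x_0$ and $r$ are arbitrary, it satisfies
\begin{equation}\label{eq:mu}
\Lambda(\underline\zeta)\mu\le\mu'\le\Lambda(\overline\zeta)\mu .
\end{equation}
Two such limit points differ by at most $C\epsilon\Delta$ in total variation. Therefore $\osc(K\chi_{A^-}d_k)\le C\epsilon\Delta$ in $C(\bar\Omega)$.

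\emph{Step 2: the support of $u^*$.} On $A^+$ we have $|d_k|\le C\delta^{-1/2}$. On $B$, the sequence $(d_k)$ is uniformly bounded by \eqref{eq:contr}. Taylor expansion in \eqref{eq:step} gives
\begin{equation}\label{eq:lin}
\big(L+g''(u^*)\big)d_{k+1}=Ld_k+\zeta_k+o(1),
\end{equation}
pointwise on $A^+$ and uniformly on $B$. For $x\in A^+$ it follows that $\osc(d_k(x))\le\Delta/g''(u^*(x))\le C\Delta\delta(x)^{-1/2}$. Dominated convergence and \eqref{eq:sqrt} yield $\osc(\chi_{A^+}d_k)\le C\epsilon\Delta$ in $L^1(\Omega)$.

For large $k$ we have $\zeta_k=-K\chi_Bd_k-K\chi_{A^+\cup A^-}d_k$. Let $\Delta_B:=\osc(\chi_Bd_k)$ in $L^2(\Omega)$. Then \eqref{eq:lin} and \eqref{eq:K} give $(L+g''(\ell))\Delta_B\le L\Delta_B+C\epsilon\Delta$, that is, $\Delta_B\le C\epsilon\Delta$. Adding the three contributions, we find $\Delta\le C\epsilon\Delta$. So $\Delta=0$ for small $\epsilon_0$.

Thus $\zeta_k\to\zeta$ uniformly, and $\underline\zeta=\overline\zeta=e\zeta$. Passing to the limit in $\zeta_k=-Kd_k$ by means of \eqref{eq:mu} and \eqref{eq:lin} gives \eqref{eq:zeta}. If $w$ is the difference of two solutions and $d:=\chi_Bw/g''(u^*)$, then $\|w+Kd\|_\infty\le C\epsilon\|w\|_\infty$. Testing with $d$ gives $\|d\|_2\le C\epsilon\|w\|_\infty$. Hence $\|w\|_\infty\le C\epsilon\|w\|_\infty$, and $w=0$.

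\emph{Step 3: the limits.} Since $\underline\zeta=\overline\zeta$, \eqref{eq:sandwich} and a partition of unity show that
\[
k^2\int_{A^-}\varphi(|u_k|)\dx\to\varphi(1)\,m
\]
for every continuous $\varphi$ with $\varphi(0)=0$. On $A^+\cup B$, the error is $O(k^{-1})$ in $L^\infty$ and $O(k^{-2})$ in $L^1$, so its squared $L^2$-norm is $O(k^{-3})$. This proves the first limit. Next,
\[
J(u_k)-J(u^*)=\tfrac12\big(K(u_k-u^*),u_k-u^*\big)+\int_\Omega g(u_k)-g(u^*)-z^*(u_k-u^*)\dx .
\]
The first term is $O(k^{-4})$, and the integral over $A^+\cup B$ is $O(k^{-3})$. On $A^-$ the integrand equals $g(|u_k|)-(\hat z+O(k^{-2}))|u_k|$. As $g(1)-\hat z=L^*/2$, the second limit follows. Finally, $\{0<|u_k|<1\}=A^-\cap\{T_1\le k<T_0\}$ for large $k$. The argument of Step 1, applied to both $T_0$ and $T_1$, gives the third limit.
\end{proof}

\begin{remark}
The order $\sqrt{1/4+e\zeta}$ of the Bessel function in \eqref{eq:zeta} is not real if $e\zeta<-1/4$. This suggests that the behavior changes for strong coupling. We do not determine the rate in that regime beyond Theorem~\ref{thm:lower}.
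\end{remark}

\section{Applications to the control of the Poisson equation}\label{sec5}

Let $n\le3$, and let $\Omega$ be convex or have a smooth boundary. Let $S:L^2(\Omega)\to H^2(\Omega)\cap H_0^1(\Omega)$ be the solution operator of $-\Delta y=u$, and let
\[
f(u):=\tfrac12\|Su-y_d\|_2^2,\qquad y_d\in L^2(\Omega)\setminus\{0\}.
\]
Then $K=S^2$ and $z_d=Sy_d$. Since $H^2(\Omega)$ embeds into a H\"older space, $Su(x)=(G_x,u)$ with a continuous map $x\mapsto G_x\in L^2(\Omega)$. So $K$ has the continuous kernel $(G_x,G_{x'})$, as required in Assumption~\ref{assA}. We denote by $\bar u\ne0$ the solution of \eqref{P} for $\beta=0$, which satisfies $\alpha\bar u=z(\bar u)$.

\subsection{Small sparsity parameters}

We call the data \emph{regular} in each of the following two cases.
\begin{enumerate}[label=(R\arabic*)]
\item\label{R1} The boundary is smooth, $y_d\in L^\infty(\Omega)$, and $\nabla\bar u\ne0$ at all zeros of $\bar u$ in $\bar\Omega$.
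\item\label{R2} $\Omega=(0,1)^n$, and $y_d$ is a finite linear combination of Dirichlet eigenfunctions.
\end{enumerate}

In the next three lemmas we take $\alpha=1$ and use $t:=u_I$ as the parameter instead of $\beta$. Controls are not rescaled, while $g$, $\hat g$, $\hat z$, $\tau$ keep their normalized meaning. So the control cost is $t^2g(u/t)$. For $L\ge L^*$, let $u^t$ be a minimizer of
\[
F_t(u):=f(u)+\int_\Omega t^2\hat g(u/t)\dx,
\]
and put $z^t:=z(u^t)$ and $\delta_t:=|z^t|/t-\hat z$. Then $u^t/t$ and $\delta_t$ are the functions $u^*$ and $\delta$ of Assumption~\ref{assB} with $D=\Omega$.

\begin{lemma}\label{lem:close}
Let $u$ be $u^t$ or any fixed point of \eqref{PG}. Then $\|u-\bar u\|_2+\|z(u)-\bar u\|_\infty=o(t)$ as $t\to0$, uniformly in the choice of $u$.
\end{lemma}
\begin{proof}
In both cases, $R:=z(u)-u$ satisfies $Ru\ge0$ and $|R|\le Ct(1+|u|/t)^{p-1}$. Moreover, $(I+K)(u-\bar u)=-R$. This gives $\|u-\bar u\|_2\le Ct$ and then $\|u-\bar u\|_\infty\le Ct$. Hence $|R|\le Ct(1+|\bar u|/t)^{p-1}$. Test the equation with $u-\bar u$, and use $R(u-\bar u)\ge0$ on $\{\bar u=0\}$. We obtain $\|u-\bar u\|_2\le\|R\|_{L^2(\{\bar u\ne0\})}$, which is $o(t)$ by dominated convergence. Finally, $z(u)-\bar u=-K(u-\bar u)$.
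\end{proof}

\begin{lemma}\label{lem:regular}
Let the data be regular, let $u$ be as in Lemma~\ref{lem:close}, and let $b\in\{\hat z,\tau\}$. For small $t$ and $0<s\le1$, the gradient of $z(u)$ does not vanish on the set $\{|\,|z(u)|/t-b\,|\le s\}$, and this set has measure at most $o(1)s$. Here $o(1)\to0$ as $t\to0$, uniformly in $u$ and $s$.
\end{lemma}
\begin{proof}
In this proof, constants may depend on $y_d$. The operator $K$ maps $L^2(\Omega)$ continuously into $H^4(\Omega)\subset C^1(\bar\Omega)$, where odd reflection is used for the cube. So $\|z(u)-\bar u\|_{C^1}=o(t)$. Where $|\bar u|$ is small, we have $|\nabla\bar u|\ge c|\bar u|^\vartheta$ with some $\vartheta\in[0,1)$. In case \ref{R1} this holds with $\vartheta=0$. In case \ref{R2}, $\bar u$ is a trigonometric polynomial, and this is \L ojasiewicz's gradient inequality \cite{Lo} on a compact set.

On the set in question, $t/2\le|\bar u|\le Ct$. It is therefore covered by sets $U_1,\dots,U_n$ such that $|\partial_i\bar u|\ge ct^\vartheta$ on $U_i$, and $U_i$ meets each line in direction $x_i$ in a bounded number of intervals. In case \ref{R1} we take finite unions of balls, after applying a bounded $C^1$ extension operator. In case \ref{R2} we take $U_i=\{|\partial_i\bar u|\ge ct^\vartheta\}$. On each of the intervals, $z(u)$ is monotone with slope at least $ct^\vartheta/2$ in modulus. By Fubini's theorem, the measure is at most $Ct^{1-\vartheta}s$.
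\end{proof}

For arbitrary $y_d$, the level sets of $z^t$ may be degenerate, and they move with $t$. We control them for most $t$ through the optimal value of $F_t$. The use of almost every parameter is in the spirit of Struwe's monotonicity trick \cite{St}.

\begin{lemma}\label{lem:most}
Let $L\ge L^*$ and $\epsilon>0$. Then $\delta_t$ satisfies \ref{B3} and \ref{B4} with $D=\Omega$ for all $t$ in a set of density one at zero.
\end{lemma}
\begin{proof}
Let $I:=[t_*,2t_*]$, $I':=[t_*/2,4t_*]$, and $I'':=[t_*/4,8t_*]$. We show that the exceptional $t\in I$ lie in a set of measure $o(t_*)$ as $t_*\to0$. We use the weak-type maximal inequality: for a finite measure $\varpi\ge0$ on $\R$ and $a>0$, we have $\varpi([t-r,t+r])\le ar$ for all $r>0$, unless $t$ lies in a set of measure at most $C\varpi(\R)/a$.

\emph{Step 1: $z^t$ moves slowly.} Put $H_t(u):=F_t(u)-F_t(\bar u)$ and $V(t):=H_t(u^t)\le0$. The function $\bar u$ minimizes $f+\frac12\|\cdot\|_2^2$, and $v\mapsto t^2\hat g(v/t)-v^2/2$ has Lipschitz constant $Ct$. Hence $|V(t)|\le Ct\|u^t-\bar u\|_1$. A direct computation gives
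\[
\partial_t^2\big(t^2\hat g(v/t)\big)=\tfrac{2-p}p\max(1,|v|/t)^p ,
\]
so that $|\partial_t^2H_t(u)|\le C\|u-\bar u\|_1/t$. By Lemma~\ref{lem:close}, there is $\lambda=\lambda(t_*)\in(0,1)$ tending to zero with
\[
|V(t)|\le\lambda t_*^2,\qquad|\partial_t^2H_t(u^s)|\le\lambda\qquad\text{for }s,t\in I''.
\]
Since $V(t)=\min_{s\in I''}H_t(u^s)$, the function $V(t)-\lambda t^2/2$ is concave on $I''$. It is bounded by $C\lambda t_*^2$ there. So its negative second derivative is a measure with mass at most $C\lambda t_*$ on $I'$. Apply the maximal inequality with $a=\sqrt\lambda$. It gives a set $E\subset I$ with $|I\setminus E|\le C\sqrt\lambda\,t_*$ such that $V$ is differentiable at each $t\in E$ and
\[
V(s)\ge V(t)+V'(t)(s-t)-\tfrac12\sqrt\lambda\,(s-t)^2\qquad\text{for }s\in I'.
\]
The function $s\mapsto H_s(u^t)$ touches $V$ from above at $s=t$. Using also the convexity of $\hat g$, we get
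\[
\tfrac12\|Su^s-Su^t\|_2^2\le H_s(u^t)-V(s)\le\sqrt\lambda\,(s-t)^2\qquad\text{for }t\in E,\ s\in I'.
\]
Extend $t\mapsto Su^t$ from $E$ to a Lipschitz map $y:\R\to L^2(\Omega)$ that is affine on the bounded gaps of $\bar E$ and constant on the unbounded ones. Put $\tilde z^t:=S(y_d-y(t))$, so that $\tilde z^t=z^t$ on $E$. For small $t_*$, this map has Lipschitz constant at most one with values in $C(\bar\Omega)$, and $\sup_t\|\tilde z^t-\bar u\|_\infty=o(t_*)$. It is differentiable almost everywhere, because $y$ takes values in a Hilbert space.

\emph{Step 2: condition \ref{B3}.} Since $\hat z>2$, the function $t\mapsto\hat zt-|\tilde z^t(x)|$ increases with slope at least one. It has a unique zero $\Theta(x)$, which depends continuously on $x$. For $t\in E$, $\delta_t$ has the sign of $\Theta-t$, and $|\Theta-t|\le t|\delta_t|$. Let $\varpi$ be the restriction to $I'$ of the image of Lebesgue measure under $\Theta$. Its mass is at most $|\{0<|\bar u|\le Ct_*\}|=o(1)$. Apply the maximal inequality with $a=\epsilon/(2t_*)$. For $t\in E$ outside a set of measure $o(t_*)$ and all $s\le\eta$, we obtain
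\[
|\{|\delta_t|\le s\}|\le\varpi([t-st,t+st])\le\epsilon s .
\]

\emph{Step 3: condition \ref{B4}.} For $\varphi\in C(\bar\Omega)$, the function $t\mapsto\int_{\{\Theta<t\}}\varphi\dx$ has bounded variation and is thus differentiable almost everywhere. Let $\varphi$ run through a countable dense set containing $1$. It follows that, for almost all $t$, the measures $r^{-1}\chi_{\{t-r\le\Theta<t\}}\dx$ have a weak-$*$ limit $\mu_0$ as $r\searrow0$. Let $t\in E$ be such a point at which $\tilde z$ is differentiable. Then
\[
t\delta_t=(\Theta-t)\big(w+o(1)\big)\quad\text{uniformly as }\Theta\to t,\qquad w:=\hat z-\sign(z^t)\,\partial_t\tilde z^t\ge1 .
\]
The function $w$ is continuous near $\{\Theta=t\}$. Near a point $x_0$ of this set, $\{-s\le\delta_t<0\}$ lies between two sets $\{t-r\le\Theta<t\}$ with $r/s$ arbitrarily close to $t/w(x_0)$. A partition of unity gives \ref{B4} with $\mu=(t/w)\mu_0$.
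\end{proof}

We can now state the main result, in the original variables.

\begin{theorem}\label{thm:main}
Let $\alpha>0$, $p\in(0,1)$, $L>L_f$, and $y_d\in L^2(\Omega)\setminus\{0\}$.
\begin{enumerate}
\item Let $L\ge L^*$ and $u_0=\bar u$. There is a set $\mathcal B\subset(0,\infty)$ with $|\mathcal B\cap(0,b)|/b\to1$ as $b\to0$ such that, for $\beta\in\mathcal B$, the iterates converge to a fixed point $u^*$ and satisfy \eqref{eq:intro}. If $L>L^*$, then $k^2|\{0<|u_k|<u_I\}|$ also has a finite positive limit.
\item If in addition the data are regular, then $\mathcal B$ contains all sufficiently small $\beta$. For $L>L^*$ and $\beta\to0$,
\[
m=\big(1+o(1)\big)\frac{2\pi^2L^2u_I^3}{(2-p)\alpha}\int_{\{|z^*|=g'(u_I)\}}\frac{\mathrm d\mathcal H^{n-1}}{|\nabla z^*|}.
\]
For $L=L^*$, the factor $\pi^2$ is replaced by $\pi^2/4$.
\item Let $L<L^*$, and let the data be regular. For all sufficiently small $\beta$, the iterates and their objective values converge R-linearly for every $u_0\in L^\infty(\Omega)$.
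\end{enumerate}
\end{theorem}
\begin{proof}
We may assume $\alpha=1$. Part (iii) follows from Theorem~\ref{thm:linear} and Lemma~\ref{lem:regular}.

Let $L\ge L^*$ and $D=\Omega$. Fix $\eta$ as in Section~\ref{sec3} with $\eta\le1/(\hat z+1)$, and let $\epsilon\le\epsilon_0$. In normalized variables, Lemma~\ref{lem:close} says that $\|u_0-u^*\|_2$ and $\|u_0-z^*\|_\infty$ tend to zero with $t$. Since $\hat z-2\eta>1+\eta$, condition \ref{B2} holds for small $t$. Conditions \ref{B3} and \ref{B4} hold on a set of density one by Lemma~\ref{lem:most}, and for all small $t$ by Lemma~\ref{lem:regular} if the data are regular. As $\beta$ is a multiple of a power of $t$, density one carries over to $\beta$. So Theorem~\ref{thm:exact} applies.

It remains to show $\mu\ne0$, for which we use Talenti's truncation argument \cite{Ta}. For small $t$, the set $\{\delta>0\}$ has positive measure, because $\bar u\ne0$. For $s\le\eta$, let $w:=e\min((\delta+s)^+,s)\in H_0^1(\Omega)$. Then $\|\nabla w\|_2^2=(-\Delta z^*,w)\le s\|\Delta z^*\|_1$. Poincar\'e's inequality gives
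\[
s\,|\{\delta>0\}|\le\|w\|_1\le C\|\nabla w\|_1\le C\,|\{-s<\delta<0\}|^{1/2}\big(s\|\Delta z^*\|_1\big)^{1/2}.
\]
Hence there is $c_t>0$ with
\begin{equation}\label{eq:talenti}
|\{-s<\delta<0\}|\ge c_ts\qquad\text{for }0<s\le\eta ,
\end{equation}
and $\mu\ne0$. This proves (i). For regular data we may let $\epsilon\to0$ as $t\to0$, so that $\Lambda(e\zeta)\to\Lambda(0)$ uniformly. Undoing the normalization gives the formula in (ii).
\end{proof}

\subsection{Arbitrary sparsity parameters}

The coupling is also weak if only a small part of $\Gamma$ is active. We return to normalized variables. A control $\tilde u$ satisfies Pontryagin's maximum principle if $\tilde u(x)$ minimizes $v\mapsto g(v)-z(\tilde u)(x)v$ for almost all $x$. Bounded local solutions of \eqref{P} have this property \cite[Section 2]{NW}.

\begin{corollary}\label{cor:local}
Let $n\in\{2,3\}$, $y_d\in L^\infty(\Omega)$, $L\ge L^*$, and let $\beta>0$ be arbitrary. Let $\tilde u$ satisfy the maximum principle, and put $\tilde z:=z(\tilde u)$. Suppose that $\tilde z(x_0)=\hat z$ and $\nabla\tilde z(x_0)\ne0$ for some $x_0\in\Omega$. Then for all small $r>0$, the iterates starting at $u_0=\tilde u+2\chi_{B_r(x_0)}$ converge to a fixed point $u^*$, and $k^2\|u_k-u^*\|_1$, $k\ge1$, stays between two positive constants.
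\end{corollary}
\begin{proof}
Constants may depend on the data, but not on $r$. Let $z_P:=\min_{v>0}g(v)/v$. The minimum is attained at $\sigma_0=(2/p)^{1/(2-p)}>1$, and $\hat z<z_P<\tau$. On $I:=\{\tilde u\ne0\}$ we have $|\tilde u|\ge\sigma_0$, $g'(\tilde u)=\tilde z$, and $|\tilde z|\ge z_P$. Outside $I$ we have $|\tilde z|\le z_P$.

Take $D:=I\cup B_r(x_0)$, which is a disjoint union for small $r$. Let $u^*$ be the corresponding minimizer, and put $d:=u^*-\tilde u$. By coercivity and $|u^*|\le|z^*|$, the function $u^*$ is bounded uniformly in $r$. Since $\sigma_0>1$, we have $(z^*-\tilde z)d\ge cd^2$ on $I$. Therefore
\[
c\|d\|_{L^2(I)}^2\le-(Kd,\chi_Id)\le-(K\chi_{B_r(x_0)}d,\chi_Id)\le Cr^n\|d\|_{L^2(I)} .
\]
It follows that $\|d\|_2\to0$ and $\|z^*-\tilde z\|_\infty=O(r^n)=o(r)$. By interior regularity, $z^*\to\tilde z$ in $C^1$ near $x_0$. Thus, for a small fixed $\eta$, we have $|D\cap\{|\delta|\le s\}|\le Cr^{n-1}s$ for $s\le\eta$, and Assumption~\ref{assB} holds with $\epsilon\to0$ as $r\to0$. Moreover, $\Gamma$ crosses $B_{r/2}(x_0)$ as a regular level surface, so $|D\cap\{-s\le\delta<0\}|\ge c_rs$ for $s\le\eta$. Theorem~\ref{thm:order} gives both bounds.
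\end{proof}

\section{Consequences for discretized problems}\label{sec6}

As in \cite{NW}, we discretize the controls by functions that are constant on cells of diameter at most $h$. Let $\Pi_h$ be the $L^2$-projection onto this space. Let $u_k^h$ be the iterates of \eqref{PG}, with the minimization restricted to this space and with $u_0^h=\Pi_h\bar u$.

\begin{corollary}
Let $L\ge L^*$, let the data be regular, and let $\beta$ be sufficiently small. Let $u^*$ be the limit from Theorem~\ref{thm:main}. There are $c,c',C>0$, depending on the data and $\beta$, such that for all small $h$
\[
ck^{-2}\le\|u_k^h-u^*\|_1\le Ck^{-2}\qquad\text{for }1\le k\le ch^{-1/2}.
\]
Moreover, the support of $u_k^h$ changes at some step $k\ge c'h^{-1/2}$.
\end{corollary}
\begin{proof}
The discrete step is the pointwise step \eqref{eq:scalar} with $\Pi_hz(u_k^h)$ in place of $z(u_k^h)$. By \eqref{eq:descent}, the iterates are bounded in $L^2(\Omega)$ uniformly in $h$, so the functions $z(u_k^h)$ are uniformly Lipschitz. Hence $r_k:=\Pi_hz(u_k^h)-z(u_k^h)$ satisfies $\|r_k\|_\infty\le Ch$. Since $\Pi_h\bar u\to\bar u$ uniformly, Assumption~\ref{assB} holds for small $h$, as in the proof of Theorem~\ref{thm:main}. So Theorem~\ref{thm:order} applies with $N=\lfloor ch^{-1/2}\rfloor$. Together with \eqref{eq:talenti}, it shows that both $\|u_k^h-u^*\|_1$ and $|\{u_k^h\ne0=u^*\}|$ lie between two positive multiples of $k^{-2}$ for $1\le k\le N$. If $c'$ is small, the latter measure is strictly larger at $k=\lceil c'h^{-1/2}\rceil$ than at $k=N$.
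\end{proof}

The linear rates known in finite dimensions describe the iteration after the support has been identified. In the present setting, that phase starts arbitrarily late as the mesh is refined. This agrees qualitatively with the iteration counts reported in \cite[Section 6]{NW}. That experiment uses box constraints and one fixed value of $\beta$, so it is not literally covered by the corollary.

\end{document}
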